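# Learning Binary Latent Variable Models with More Hidden Units than Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a weight matrix from noisy linear measurements of $d$ dependent binary units. Jaffe et al. obtained the parametric rate when this matrix has rank $d$, in time exponential in $d$. We remove the rank assumption. Our algorithm reconstructs the missing linear measurements from polynomials in the observed ones, using only linear algebra. For generic weights and $d-r$ features, with $1\le r\le (d-2)/3$, it attains the parametric rate in time $d^{O(r)}$ per sample. For each fixed $r$ and Gaussian or well-conditioned weights, its sample complexity is polynomial in $d$ and in the noise level $\sigma$. We also find the exact cost of the missing features: for $r\ge3$, $d\ge10r^2$ and generic parameters, the local minimax error is of order $\sigma^{r+2}/\sqrt n$.

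## 1 Introduction

We observe $n$ independent copies of
$$x=W^\top h+\sigma\xi\in\mathbb R^m. \tag{1}$$
The hidden vector $h\in\{0,1\}^d$ has an unknown law $P$, and $\xi\sim\mathcal N(0,I_m)$ is independent of $h$. The task is to estimate $W\in\mathbb R^{d\times m}$ up to the order of its rows. As in the analysis of [1], $d$ and $\sigma\ge0$ are given.

The main theorem of Jaffe, Weiss, Carmi, Kluger and Nadler [1, Theorem 2] gives an estimator with error $O_P(n^{-1/2})$ under three assumptions:

- $W$ has rank $d$, so that $m\ge d$.
- $P$ is *rigid*: if $u\neq0$ and $u^\top h\in\{0,1\}$ almost surely, then $u$ is a standard basis vector.
- Each matrix $\mathbb E[(2h_i-1)hh^\top]$ is invertible.

The constant in the rate is not quantified, and the estimator enumerates exponentially many tensor eigenpairs.

Rank $d$ is also assumed in the factorization methods of van der Veen [2], Slawski et al. [3] and Kueng and Tropp [4]. The same is true of the recent spectral method of Gu, Huang and Xu [5], which works when the signal is strong enough to recover the hidden vectors.

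For $m<d$, efficient methods exist when the hidden units are independent [6, 7]. For dependent units, Behr and Munk characterize identifiability [8] and give minimax rates for fixed $d$ and growing $m$ [9]. Lattice methods for hidden subset sums [10] rely on exact relations among the samples, which noise destroys. We know of no earlier polynomial guarantee for general dependent units at arbitrary noise levels, even for $m=d-1$.

**A saturation approach.** When $m<d$, the hidden units are no longer linear functions of $y=W^\top h$. We show that, from a moderate degree $k$ on, the polynomials of degree at most $k$ in $y$ and in $h$ nevertheless define the same functions on the cube. Among these functions, the linear functions of $h$ can be recognized without knowing $W$: multiplying by them raises degrees by at most one. This reduces the problem to the full-rank case. With $r=d-m$, our results are as follows.

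1. We prove a finite-sample bound at the parametric rate without assuming rank $d$ (Theorem 2). Time and sample size are polynomial for each fixed $r$ (Corollary 1).
2. We show that $\sigma^{r+2}/\sqrt n$ is a lower bound on the error. For $r\ge3$, $d\ge10r^2$ and generic parameters, one correction step attains it (Theorem 3).
3. If computation is ignored, identifiability of $W$ can replace all three assumptions of [1] (Theorem 4).

The first two results are the main contribution. They ask more of $P$ than rigidity, but require neither independence nor a parametric form. The third follows from classical moment methods and contains the statistical conclusion of [1].

Several ingredients are borrowed. Polynomials of discrete mixtures have been used as extra measurements and as inverses in [11, 12]. Our multiplication test is a conductor computation, as used in the cryptanalysis of algebraic codes [13]. The full-rank stage is van der Veen's linearization [2], followed by Jennrich's diagonalization [14] and the normalization in [1]. Hermite noise correction is standard [15]. The link between moment order and the exponent of $\sigma$ is also known [16], and Balanov, Bendory and Edidin [17] develop its local form in general. What is new in Theorem 3 is the value $r+2$ and an efficient estimator attaining it.

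**Paper outline.** Section 2 introduces saturation. Section 3 gives the algorithm for exact moments, and Section 4 treats noise and optimality. The appendices contain the proofs.

## 2 Preliminaries

**Notation.** The rows of $W$ are $w_1,\dots,w_d$, and $\omega=\max(1,\max_{i,a}|W_{ia}|)$. We write $\operatorname{err}(W',W)$ for the Frobenius distance minimized over row permutations. The letter $C$ denotes absolute constants that may change between occurrences.

Put $y=W^\top h$ and $h_S=\prod_{i\in S}h_i$. Consider the following spaces of functions on $\{0,1\}^d$:
$$\mathcal P_j=\operatorname{span}\{h_S:1\le|S|\le j\},\qquad \mathcal F_j=\operatorname{span}\{y^\alpha:1\le|\alpha|\le j\}.$$
Then $\mathcal F_j\subseteq\mathcal P_j$, and $\mathcal P_j$ has dimension $D_j=\sum_{l=1}^j\binom dl$. Let $\phi_j$ be the vector of monomials $y^\alpha$ with $1\le|\alpha|\le j$.

For a polynomial in $y$, or a multilinear polynomial in $h$, the *size* $\|f\|_1$ is the sum of the absolute values of its coefficients. It is submultiplicative. Distances and orthogonality between functions refer to $L^2(P)$.

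**Saturation.** The following notion replaces full rank.

**Definition 1.** For $\Lambda\geq1$, the matrix $W$ is *$(k,\Lambda)$-saturated* if each $h_S$ with $1\le|S|\le k$ agrees on the cube with a polynomial in $y$ of degree at most $k$ and size at most $\Lambda$.

Evaluating at $h=0$ shows that these polynomials have no constant term. Thus saturation for some $\Lambda$ means $\mathcal F_k=\mathcal P_k$.

**Proposition 1.** Let $1\le r<d$.

(a) $W$ is $(1,\Lambda)$-saturated for some $\Lambda$ if and only if it has rank $d$. One may then take $\Lambda=\max(1,\sqrt m/\sigma_{\min}(W))$.

(b) Let $0<\gamma\le1$. Suppose that every $d-r$ rows of $W$ are linearly independent with least singular value at least $\gamma$, and that distinct subsets of rows have sums at distance at least $\gamma$. Then $W$ is saturated with $k=3(2^r-1)+r$ and $\Lambda=(2dm\omega/\gamma)^{Ck^2}$.

(c) If $m=d-r\ge r$, almost every $W$ is $(3r,\Lambda)$-saturated for some $\Lambda$.

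(d) There is an absolute integer $C_0$ with the following property. If $m=d-r$, $d\ge C_0r+2$ and $W$ has independent standard Gaussian entries, then with probability at least $1-C/d$ it is $(C_0r,d^{Cr^2})$-saturated and $\omega\le d$.

## 3 Learning in the noiseless case

In this section the moments of $y$ up to order $4k$ are known exactly.

**Non-degeneracy conditions.** Our two assumptions are:

- **(A)** $W$ is $(k,\Lambda)$-saturated, where $k=1$ or $k\le d-2$.
- **(B)** For some $0<\beta\le1$, every $f=\sum_Sf_Sh_S\in\mathcal P_{2k}$ satisfies $\mathbb Ef^2\ge\beta\sum_Sf_S^2$.

Call $P$ *$\eta$-balanced* if, given all the other units, each unit takes each value with probability at least $\eta$. Examples are Ising models of bounded width, and arbitrary laws whose bits are then flipped independently with probability $\eta\le1/2$.

**Proposition 2.** Condition (B) holds for some $\beta>0$ if $P$ charges every vector with between $1$ and $2k$ ones. If $P$ is $\eta$-balanced, it holds with $\beta=(\eta/36d^2)^{2k}$.

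For $k=1$, the first criterion is the sufficient condition for rigidity given in [1].

**Recovering the linear functions.** For $f\in\mathcal F_k$ define the quadratic form
$$Q(f)=\sum_{1\le|\alpha|\le k}\operatorname{dist}(fy^\alpha,\mathcal F_{k+1})^2 .$$
It can be computed from the moments of $y$. Its kernel is the span of all $d$ hidden units, although only $m$ features are observed.

**Lemma 1.** Under (A) and (B), $W$ is $(k+1,\Lambda^2(d\omega)^{k-1})$-saturated. The form $Q$ vanishes on $\mathcal P_1$, and
$$Q(f)\ge\beta\Lambda^{-2}(3d)^{-2k}\operatorname{dist}(f,\mathcal P_1)^2\qquad\text{for all }f\in\mathcal F_k.$$

**Separating the units.** Let $g=(g_1,\dots,g_d)^\top$ be an orthonormal basis of $\mathcal P_1$. Write $h_i=u_i^\top g$ and $U=[u_1,\dots,u_d]$. For symmetric $d\times d$ matrices $A$, put $R(A)=\operatorname{dist}(g^\top Ag,\mathcal P_1)^2$.

**Lemma 2.** Under (B), $\beta I\preceq U^\top U\preceq dI$. The form $R$ vanishes on $\mathcal K=\operatorname{span}\{u_iu_i^\top\}$, and $R(A)\ge2\beta d^{-2}\operatorname{dist}_F(A,\mathcal K)^2$.

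**Algorithm 1.** *Input:* $d$, $k$, and a linear functional $\hat{\mathbb E}$ on polynomials in $y$ of degree at most $4k$.

1. For $j=k,k+1$, let $K_j$ consist of the leading $D_j$ unit eigenvectors of $\hat{\mathbb E}[\phi_j\phi_j^\top]$, each divided by the square root of its eigenvalue. Set $\psi=K_k^\top\phi_k$ and $\chi=K_{k+1}^\top\phi_{k+1}$.
2. Set $g=O^\top\psi$, where $O$ consists of the $d$ lowest orthonormal eigenvectors of
$$\sum_{1\le|\alpha|\le k}\Big(\hat{\mathbb E}[y^{2\alpha}\psi\psi^\top]-\hat{\mathbb E}[y^\alpha\psi\chi^\top]\,\hat{\mathbb E}[y^\alpha\chi\psi^\top]\Big).$$
3. Let $\mathcal K$ be the span of the $d$ lowest eigenvectors of the form $A\mapsto\hat{\mathbb E}[(g^\top Ag)^2]-\|\hat{\mathbb E}[(g^\top Ag)g]\|^2$ on symmetric matrices.
4. Project two independent standard Gaussian matrices onto $\mathcal K$, obtaining $A_1,A_2$. Compute unit eigenvectors $t_1,\dots,t_d$ of $A_1A_2^{-1}$, and set $u_i=t_i/\hat{\mathbb E}[(t_i^\top g)^3]$.
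5. Return $\hat W=U^{-1}\hat{\mathbb E}[gy^\top]$, where $U=[u_1,\dots,u_d]$.

If a step is undefined, the algorithm returns $0$.

**Theorem 1.** Under (A) and (B), Algorithm 1 with $\hat{\mathbb E}=\mathbb E$ returns a row permutation of $W$ almost surely.

## 4 Learning in the presence of noise

**Estimating the moments.** With $\zeta\sim\mathcal N(0,I_m)$ and $\mathrm i=\sqrt{-1}$, set
$$\hat{\mathbb E}[y^\alpha]=\frac1n\sum_{j=1}^n\mathbb E_\zeta(x_j+\mathrm i\sigma\zeta)^\alpha. \tag{2}$$
Each summand is an explicit product of scaled Hermite polynomials. Our bounds depend on the single quantity
$$\kappa=\Lambda\beta^{-1}\big(2dm\omega(1+\sigma)\big)^k.$$

**Lemma 3.** Assume (A) and (B), and let $0<\delta<1$. Suppose that all input moments have error at most $\varepsilon\le(\kappa/\delta)^{-C}$. Then $\operatorname{err}(\hat W,W)\le(\kappa/\delta)^C\varepsilon$ with probability at least $1-\delta/2$ over step 4.

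**Theorem 2.** There is an absolute constant $C_1$ such that the following holds for all $m$, $d$, $\sigma\ge0$ and $0<\delta<1$. Assume (A) and (B), and let $n\ge(\kappa/\delta)^{2C_1}$. With probability at least $1-\delta$, Algorithm 1 with input (2) satisfies
$$\operatorname{err}(\hat W,W)\le\frac{(\kappa/\delta)^{C_1}}{\sqrt n}.$$

**Runtime.** The algorithm uses $n\binom{m+4k}{4k}^{O(1)}$ arithmetic operations, counting an eigendecomposition as polynomial in its dimension. For generic $W$ with $m<d\le3m/2-1$, Proposition 1(c) allows $k=3r$. The runtime is then $n\,d^{O(r)}$, and it is $n\,2^{o(d)}$ whenever $r=o(d)$. Substituting Propositions 1(d) and 2 into Theorem 2 makes the sample size explicit.

**Corollary 1.** Let $r\ge1$, $d\ge C_0r+2$ and $m=d-r$. With probability at least $1-C/d$, a standard Gaussian $W$ has the following property. For every $\eta$-balanced $P$, which may depend on $W$, every $\sigma\geq0$ and every $\varepsilon\le1$, Algorithm 1 has error at most $\varepsilon$ with probability at least $0.99$, using time and samples
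$$d^{O(r^2)}\big((1+\sigma)/\eta\big)^{O(r)}\varepsilon^{-2}.$$

For fixed $r$ and large $d$, Proposition 1(b) likewise gives polynomial bounds for every $W$ with $\omega/\gamma\le\operatorname{poly}(d)$. We do not know whether the exponent $O(r^2)$ can be lowered to $O(r)$. The exponent of $\sigma$ must grow linearly in $r$, as we show next.

**The optimal dependence on the noise.** Let $m=d-r$, and suppose that $W$ has rank $m$. Let the columns of $Z\in\mathbb R^{d\times r}$ be a basis of $\ker W^\top$, and denote its rows by $z_i$. Define
$$\mathcal C=\Big\{c\in\mathbb R^d:\sum_ic_iz_iz_i^\top=0\Big\}.$$
For $c^0,\dots,c^r\in\mathcal C$ and $h\in\mathbb R^d$, consider the $(r+1)\times(r+1)$ determinant
$$\det\Big[\ \sum_ic^a_i(2h_i-1)z_i^\top,\ \ \sum_ic^a_i(h_i^2-h_i)\ \Big]_{a=0,\dots,r}. \tag{3}$$
Replacing $h$ by $h+Z\theta$ leaves the first $r$ columns unchanged and adds a combination of them to the last. Hence (3) is a polynomial of degree at most $r+2$ in $y=W^\top h$. It vanishes when $h$ is binary, because its last column does.

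Let $\mathbf f_W(y)$ list these polynomials over all $(r+1)$-subsets of a basis of $\mathcal C$. Appendix F fixes bases that depend rationally on $W$. Put $\Psi(W')=\mathbb E\,\mathbf f_{W'}(y)$, so that $\Psi(W)=0$.

**Lemma 4.** Let $r\ge3$ and $d\ge10r^2$. For almost every $W$, the derivative $D\Psi(W)$ is injective for almost every $P$.

Run Algorithm 1 with $k=3r$, put $\hat\Psi(W')=\hat{\mathbb E}\,\mathbf f_{W'}(y)$, and take one Gauss–Newton step:
$$\tilde W=\hat W-D\hat\Psi(\hat W)^\dagger\,\hat\Psi(\hat W). \tag{4}$$
If this is undefined, set $\tilde W=\hat W$. The total runtime remains $n\,d^{O(r)}$.

**Theorem 3.** Let $m=d-r$.

(a) Suppose that $r\ge0$, every $m$ rows of $W$ are independent, and $P$ has full support. There is $c_1>0$ such that, for every neighborhood $\mathcal U$ of $(W,P)$, every $\sigma\ge1$ and all large $n$, every estimator $\check W$ satisfies
$$\sup_{(W',P')\in\mathcal U}\Pr\nolimits_{W',P'}\big[\operatorname{err}(\check W,W')\ge c_1\sigma^{r+2}/\sqrt n\big]\ge1/4 .$$

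(b) Let $r\ge3$ and $d\ge10r^2$. For almost every $(W,P)$ there are a neighborhood $\mathcal U$ and $c_2<\infty$ such that, for every $\sigma\ge1$ and all large $n$,
$$\sup_{(W',P')\in\mathcal U}\Pr\nolimits_{W',P'}\big[\operatorname{err}(\tilde W,W')> c_2\sigma^{r+2}/\sqrt n\big]\le1/10 .$$

The constants $c_1,c_2$ depend on $(W,P)$ but not on $\sigma$ or $n$.

In the setting of (b), a small error $\varepsilon$ therefore takes $\Theta(\sigma^{2r+4}/\varepsilon^2)$ samples. Each missing feature raises the exponent of $\sigma$ by two.

**The weakest assumption for the parametric rate.** Call $W$ *identifiable* under $P$ if every $(W',P')$ with $d$ hidden units that gives the same law of $x$ has $\operatorname{err}(W',W)=0$. Without this property, no estimator is consistent for all the models that produce that law.

**Theorem 4.** There is an estimator with $\operatorname{err}(\hat W,W)=O_P(n^{-1/2})$ whenever $W$ is identifiable under $P$, whatever its rank. In particular, this holds when $W$ has rank $d$ and $P$ is rigid.

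The estimator in Theorem 4 uses exhaustive search.

## A Proof of Proposition 1

If $W$ has rank $d$, then $h=(W^\dagger)^\top y$. Conversely, if $h$ is linear in $y$, then $W$ has rank $d$. This gives (a).

For the other parts, put $M=2dm\omega/\gamma$. We first show that it suffices to represent the monomials of low degree.

**Lemma 5.** Let $1\le r'<d$ and $k\ge r'$. Suppose that every $d-r'$ rows are independent with least singular value at least $\gamma\in(0,1]$. Suppose also that each $h_S$ with $1\le|S|\le r'$ is a polynomial in $y$ of degree at most $k$ and size at most $\Lambda_0$, where $\Lambda_0\ge1$. Then $W$ is $(k,M^{3k^2}\Lambda_0)$-saturated.

*Proof.* We use induction on $j=|S|\in(r',k]$. At most $d-r'-1$ rows lie outside $S$. Hence each $w_i$ with $i\in S$ has distance at least $\gamma$ from their span.

Let $v$ be a standard Gaussian vector in the orthogonal complement of that span. For $i\in S$ we have $\Pr[|w_i^\top v|<\gamma/2d]\le1/2d$, and $\Pr[\|v\|>2\sqrt m]\le1/4$. Some $v$ therefore avoids all these events, and it satisfies $\|v\|_1\le2m$. On the cube,
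$$(v^\top y)^j=\Big(\sum_{i\in S}(w_i^\top v)h_i\Big)^j=j!\prod_{i\in S}(w_i^\top v)\,h_S+e,$$
where $e\in\mathcal P_{j-1}$ and $\|e\|_1\le(2dm\omega)^j$. Solve for $h_S$ and represent $e$ by the induction hypothesis. The degree stays at most $k$, and the bound on the size grows by a factor of at most $M^{3j}$. ∎

**Part (b).** Let $T=\{1,\dots,r\}$, and let $W_T$ be the corresponding rows. Let $(v_j)_{j\notin T}$ be the basis dual to $(w_j)_{j\notin T}$ in their span. Then $\|v_j\|\le1/\gamma$, and
$$h_j=v_j^\top(y-W_T^\top a)\quad\text{whenever }h_T=a\text{ and } j\notin T. \tag{5}$$

For distinct $a,b\in\{0,1\}^T$, write $W_T^\top(a-b)=z+\sum_{j\notin T}c_jw_j$, with $z$ orthogonal to the rows outside $T$. Let $\tau_j\in\{0,\pm1\}$ be nearest to $c_j$. The separation of subset sums gives
$$\gamma\le\|z\|+d\sqrt m\,\omega\max_j|c_j-\tau_j|.$$

If $\|z\|\ge\gamma/2$, then $z^\top(y-W_T^\top b)/\|z\|^2$ equals $1$ when $h_T=a$ and $0$ when $h_T=b$.

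Otherwise some $j$ has $|c_j-\tau_j|\ge1/M$. The function $v_j^\top(y-W_T^\top b)$ takes values in $\{c_j,c_j+1\}$ when $h_T=a$, and in $\{0,1\}$ when $h_T=b$. These four values are $1/M$-separated and bounded by $M^C$, so we can interpolate by a cubic.

In both cases we get a polynomial of degree at most $3$ and size at most $M^C$ that equals $1$ on $\{h_T=a\}$ and $0$ on $\{h_T=b\}$. The product over $b\ne a$ is the indicator of $\{h_T=a\}$.

By (5), on this event each $h_i$ is an affine function of $y$ of size at most $M^C$. Summing over $a$ therefore represents each $h_S$ with $|S|\le r$ in degree at most $3(2^r-1)+r=k$ and size at most $M^{Ck}$. Now apply Lemma 5.

**Part (c).** For almost every $W$, every $m$ rows are independent. Fix disjoint sets $T,T'$ of size $r$. The forms $v_j^\top y$ in (5), for $j\in T'$, make up a vector $h_{T'}+Xh_T$. For fixed rows outside $T$, the map $W_T\mapsto X\in\mathbb R^{r\times r}$ is linear and onto.

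If $X=2I$, each coordinate of this vector encodes two bits by a value in $\{0,1,2,3\}$. Products of univariate cubics then span all functions of $(h_T,h_{T'})$. So the evaluation matrix of the monomials of degree at most $3r$ has a $4^r\times4^r$ minor that is a nonzero polynomial in $X$. This minor is nonzero for almost every $X$.

There are finitely many choices of $T$. Thus, for almost every $W$, each $h_S$ with $|S|\le r$ has degree at most $3r$ in $y$, and Lemma 5 applies.

**Part (d).** *Conditioning.* Among any $d-2r$ rows, the distance of one row from the span of the others has the $\chi_{r+1}$ distribution. The same holds among the $m$ columns. Since $\Pr[\chi_{r+1}\le t]\le t^{r+1}$, all these distances exceed $d^{-3}$ except with probability at most $(d^{2r+1}+d)d^{-3r-3}\le C/d$.

A least singular value is at least the smallest such distance divided by $\sqrt d$. Hence $W$ and all its submatrices of $d-2r$ rows have least singular value at least $\gamma=d^{-4}$. Also $\omega\le d$ except with probability $C/d$.

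*A well-separated block.* For $|T|=\nu:=2r$, let $L_T\subset\mathbb R^T$ consist of the vectors in the column space of $W$ that are supported on $T$. Let $\Pi_T$ be the projection onto $L_T$. The column space has the law of $\ker Z^\top$ for a Gaussian $d\times r$ matrix $Z$. So $L_T$ is a uniformly random $r$-dimensional subspace, and these subspaces are independent for disjoint sets $T$.

For fixed $\tau\ne0$, the ratio $\|\Pi_T\tau\|^2/\|\tau\|^2$ has the law of $X/(X+Y)$ with independent $X,Y\sim\chi_r^2$. Chernoff's bound for $cY-(1-c)X$ gives $\Pr[X/(X+Y)\le c]\le(4c)^{r/2}$ for $c<1/2$. Take $c=2^{-16}$. By a union bound, the property
$$\|\Pi_T\tau\|^2\ge c\|\tau\|^2\quad\text{for all }\tau\in\{0,\pm1\}^T \tag{6}$$
fails with probability at most $9^r(4c)^{r/2}\le e^{-2r}$. So one of $\lfloor d/2r\rfloor$ disjoint blocks satisfies (6), except with probability $e^{-d/2}$. Fix such a block $T$.

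*Interpolation.* We multiply Chebyshev polynomials at dyadic scales, a familiar device in the approximation of Boolean functions. For $1\le l\le\lceil\log_2\nu\rceil$, put
$$a_l=2^{-l}\nu,\qquad q_l=\big\lceil(2^l/c)^{1/2}(2la_l+l+2)\big\rceil .$$
Let $\varphi_l$ be the Chebyshev polynomial of degree $q_l$ for the interval $[ca_l,\nu]$, normalized by $\varphi_l(0)=1$. It is bounded by $1$ on $[0,\nu]$ and by $2\exp(-q_l\sqrt{c2^{-l}})$ on $[ca_l,\nu]$. The product $\varphi=\prod_l\varphi_l$ has degree $\sum_l q_l=O(r)$. Being bounded by $1$ on $[0,1]$, it has size $e^{O(r)}$.

Consider the matrix $\Phi_{ab}=\varphi(\|\Pi_T(a-b)\|^2)$, indexed by $\{0,1\}^T$. Its diagonal entries are $1$. The intervals $[a_l,2a_l]$ cover $[1,\nu]$, and a Hamming ball of radius $2a_l$ has at most $(e\nu/2a_l)^{2a_l}\le e^{2la_l}$ points. By (6), each off-diagonal absolute row sum is at most $\sum_l2e^{-l-2}\le1/2$. So the absolute row sums of $\Phi^{-1}$ are at most $2$.

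Each coordinate of $\Pi_Th_T$ equals $v^\top y$ for some $v$ with $\|v\|\le d^4$. Consequently
$$\mathbf 1\{h_T=a\}=\sum_b(\Phi^{-1})_{ab}\,\varphi(\|\Pi_Th_T-\Pi_Tb\|^2)$$
is a polynomial in $y$ of degree $O(r)$ and size $d^{O(r)}$. Using (5) for this $T$, the same is true of every $h_S$ with $|S|\le2r$. Lemma 5 with $r'=2r$ and $k=C_0r$ completes the proof. ∎

## B Proof of Proposition 2

If $f\in\mathcal P_{2k}$ vanishes at all vectors with between $1$ and $2k$ ones, then Möbius inversion gives $f=0$. This proves the first claim.

For the second we isolate a dominant coefficient. Let $f\in\mathcal P_j$ and $l\in\{1,2\}$. Choose $S$ to maximize $|f_S|(3d)^{|S|}$ among the sets with $l\le|S|\le j$. Since $\sum_{V\ne\emptyset}(3d)^{-|V|}\le e^{1/3}-1<1/2$, we have
$$\sum_{V\supsetneq S}|f_V|\le\tfrac12|f_S|,\qquad\sum_{|V|\ge l}|f_V|\le\tfrac12(3d)^j|f_S|. \tag{7}$$

Take $l=1$ and $j=2k$, and fix the units outside $S$. By (7), the coefficient of $h_S$ in the restricted function has modulus at least $|f_S|/2$. This coefficient is an alternating sum of at most $2^j$ values of $f$. One of these values therefore has modulus at least $2^{-j}|f_S|/2$, and it is attained with conditional probability at least $\eta^j$. Hence
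$$\mathbb Ef^2\ge(\eta/4)^jf_S^2/4\ge(\eta/36d^2)^j\|f\|_1^2,$$
which implies (B). ∎

## C Proofs of Lemmas 1 and 2 and Theorem 1

**Lemma 1.** Let $|S|=k+1$ and $i\in S$. By (A), $h_S=\sum_\alpha c_\alpha h_iy^\alpha$, where $1\le|\alpha|\le k$ and $\sum|c_\alpha|\le\Lambda$. Factor $y^\alpha=y_ay^{\alpha'}$. The function $h_iy^{\alpha'}$ lies in $\mathcal P_k$ and has size at most $(d\omega)^{k-1}$ as a polynomial in $h$. Applying (A) to it proves saturation in degree $k+1$.

Thus $\mathcal F_k=\mathcal P_k$ and $\mathcal F_{k+1}=\mathcal P_{k+1}$, so $Q$ vanishes on $\mathcal P_1$. For $k=1$ nothing remains to be proved.

Otherwise, given $f\in\mathcal P_k$, choose $S$ as in (7) with $l=2$ and $j=k$. Since $d\ge k+2$, there is a set $T$ disjoint from $S$ with $|T|=k+2-|S|\in[2,k]$. The coefficient of $h_{S\cup T}$ in $fh_T\in\mathcal P_{2k}$ is $\sum_{S\subseteq V\subseteq S\cup T}f_V$, which has modulus at least $|f_S|/2$.

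This monomial has degree $k+2$, so subtracting an element of $\mathcal P_{k+1}$ does not change its coefficient. Using (B) on the left, and the representation of $h_T$ from (A) on the right, we get
$$\sqrt\beta\,|f_S|/2\le\operatorname{dist}(fh_T,\mathcal P_{k+1})\le\Lambda\sqrt{Q(f)}.$$
Finally, (7) gives $\operatorname{dist}(f,\mathcal P_1)\le(3d)^k|f_S|/2$. ∎

**Lemma 2.** The matrix $U^\top U=\mathbb E[hh^\top]$ is at least $\beta I$ and has trace at most $d$. Write $A=UXU^\top$, so that $g^\top Ag=h^\top Xh$. The diagonal of $X$ contributes an element of $\mathcal P_1$, so $R$ vanishes on $\mathcal K$. Let $X_0$ be the off-diagonal part of $X$. Then (B) gives $R(A)\ge2\beta\|X_0\|_F^2$, while $\operatorname{dist}_F(A,\mathcal K)\le\|UX_0U^\top\|_F\le d\|X_0\|_F$. ∎

**Theorem 1.** By (B) and Lemma 1, step 1 produces orthonormal bases of $\mathcal P_k$ and $\mathcal P_{k+1}$. For any such bases, the matrix in step 2 represents $Q$, so $g$ is an orthonormal basis of $\mathcal P_1$. The form in step 3 is then $R$.

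By Lemma 2, $A_1=U\operatorname{diag}(a)U^\top$ and $A_2=U\operatorname{diag}(b)U^\top$ for independent non-degenerate Gaussian vectors $a,b$. Almost surely, $A_1A_2^{-1}=U\operatorname{diag}(a_i/b_i)U^{-1}$ has simple spectrum. After reordering, $t_i=\lambda_iu_i$ with $\lambda_i^2\,\mathbb Eh_i=1$. Hence $\mathbb E(t_i^\top g)^3=\lambda_i$, and step 4 recovers $u_i$. Lastly, $y=W^\top U^\top g$ gives $\mathbb E[gy^\top]=UW$. ∎

## D Proofs of Lemma 3 and Theorem 2

**Lemma 3.** Put $N=\kappa/\delta\ge2$. All matrix dimensions and exact moments in the algorithm are at most $N^C$. We build a run with exact moments that stays within $N^C\varepsilon$ of the perturbed run, whose quantities carry hats. The exponent increases a bounded number of times, so all smallness requirements follow from $\varepsilon\le N^{-C}$.

*Step 1.* For $j=k,k+1$, let $\mathbf h$ list the $h_S$ with $1\le|S|\le j$. By (A) and Lemma 1, $\phi_j=X\mathbf h$ and $\mathbf h=Y\phi_j$ with $\|X\|,\|Y\|\le N^C$. Hence $YX=I$. The matrix $G_j=\mathbb E[\phi_j\phi_j^\top]=X\,\mathbb E[\mathbf h\mathbf h^\top]X^\top$ therefore has rank $D_j$, and its nonzero eigenvalues are at least $\beta/\|Y\|^2$.

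Weyl's inequality gives $\|\hat K_j\|\le N^C$, and so $\|\hat K_j^\top G_j\hat K_j-I\|\le N^C\varepsilon$. Put $K_j=\hat K_j(\hat K_j^\top G_j\hat K_j)^{-1/2}$. Then $\|K_j-\hat K_j\|\le N^C\varepsilon$, and $K_j^\top\phi_j$ is an orthonormal basis of $\mathcal P_j$. We use these bases in the exact run.

*Steps 2 and 3.* The exact and perturbed matrices in step 2 differ by at most $N^C\varepsilon$. By Lemma 1, the exact one has a $d$-dimensional kernel, and any other eigenvalue is at least $N^{-C}$. The Davis–Kahan theorem gives an orthonormal basis $O$ of this kernel with $\|O-\hat O\|\le N^C\varepsilon$. We use it to define $g$, $U$ and $\mathcal K$.

By Lemma 2 and the same argument, the projections onto $\mathcal K$ and $\hat{\mathcal K}$ differ by at most $N^C\varepsilon$. None of these objects depends on the Gaussian matrices of step 4.

*Step 4.* Use the same Gaussian matrices in both runs. The vectors $a,b$ in the proof of Theorem 1 have inverse covariance $(U^\top U)\circ(U^\top U)$. This entrywise product is a principal submatrix of the Kronecker square, so its eigenvalues lie in $[\beta^2,d^2]$. Each coordinate thus has variance at most $\beta^{-2}$, and its conditional density given the others is at most $d$.

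By Markov's inequality and a union bound, the following hold with probability at least $1-\delta/2$. Both Gaussian matrices have norm at most $N^C$, and
$$|a_i|,|b_i|\le N^C,\qquad|b_i|\ge N^{-C},\qquad|a_i/b_i-a_j/b_j|\ge N^{-C}\quad(i\ne j).$$
The last bound uses that, given $b$ and $a_j$, the ratio $a_i/b_i$ has density at most $d|b_i|$.

On this event, $U^{-1}\hat A_1\hat A_2^{-1}U$ is within $N^C\varepsilon$ of $\operatorname{diag}(a_i/b_i)$. Its Gershgorin discs are disjoint, so each contains exactly one eigenvalue, which is real. If $v$ is an eigenvector for the $i$th disc, the $j$th row of the eigenvalue equation gives $|v_j|\le N^C\varepsilon\|v\|$ for $j\ne i$. Hence, after reordering, $\hat t_i$ is within $N^C\varepsilon$ of $\pm u_i/\|u_i\|$.

The exact divisors satisfy $|\lambda_i|\ge1$, so $\|\hat U-U\|\le N^C\varepsilon$. Since $\|U^{-1}\|\le\beta^{-1/2}$, step 5 has error at most $N^C\varepsilon$. ∎

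**Theorem 2.** Rotation invariance gives $\mathbb E(\xi_a+\mathrm i\zeta_a)^l=0$ for $l\ge1$, so (2) is unbiased. By the inequalities of Jensen, Hölder and Minkowski,
$$\operatorname{Var}\hat{\mathbb E}[y^\alpha]\le n^{-1}\big(d\omega+2\sigma\sqrt{2|\alpha|}\big)^{2|\alpha|}. \tag{8}$$
There are at most $(m+1)^{4k}$ moments, and $k\le d$. By Chebyshev's inequality, all of them have error at most $(\kappa/\delta)^C/\sqrt n$ with probability at least $1-\delta/2$. Condition on the sample and apply Lemma 3. ∎

## E Proof of Theorem 3(a)

We first show that no nonzero polynomial of degree $j\le r+1$ vanishes at all the points $W^\top h$, $h\in\{0,1\}^d$. Suppose that $f$ does, and let $F$ be the symmetric $j$-linear form of its leading part. For $|S|=j$, the coefficient of $h_S$ in $f(W^\top h)$ is $j!\,F((w_i)_{i\in S})$. So $F$ vanishes on tuples of distinct rows.

Suppose that $F$ vanishes whenever $l<j$ arguments are arbitrary and the others are distinct rows. Fix $l$ arbitrary arguments and $j-l-1\le r$ distinct rows. In its remaining argument, $F$ vanishes on at least $d-r=m$ rows, and these span $\mathbb R^m$. So the same statement holds for $l+1$. By induction $F=0$, a contradiction.

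It follows that the linear map $A_W$, which sends a signed measure on the cube to the moments of $W^\top h$ of orders $0,\dots,r+1$, is onto. Fix $\Delta$ with $\|\Delta\|_F=1$, and put
$$W_\varepsilon=W+\varepsilon\Delta,\qquad P_\varepsilon=P+A_{W_\varepsilon}^\dagger(A_W-A_{W_\varepsilon})P .$$
Below, $K$ denotes constants that depend only on $(W,P)$. For small $\varepsilon>0$, $P_\varepsilon$ is a probability distribution, $\|P_\varepsilon-P\|_1\le K\varepsilon$, and $\operatorname{err}(W_\varepsilon,W)=\varepsilon$. The two laws of $y$ have the same moments up to order $r+1$.

Translate both laws by their common mean. The differences $T_j$ of their $j$th moment tensors vanish for $j\le r+1$, and satisfy $\|T_j\|_F\le\varepsilon K^j$ for all $j$.

We now use the standard $\chi^2$ expansion [15, 16]. The density of $x$ relative to $\mathcal N(0,\sigma^2I)$ is $L(x)=\mathbb E_y\,\ell_y(x)$, where $\ell_y(x)=\exp(x^\top y/\sigma^2-\|y\|^2/2\sigma^2)$. Jensen's inequality gives $L\ge e^{-K}$ for $\sigma\ge1$. Moreover, $\int\ell_y\ell_{y'}\,d\mathcal N(0,\sigma^2I)=\exp(y^\top y'/\sigma^2)$. Expanding this exponential bounds the divergence between the two laws of $x$:
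$$\chi^2\le e^K\sum_{j\ge r+2}\frac{\|T_j\|_F^2}{j!\,\sigma^{2j}}\le K\varepsilon^2\sigma^{-2r-4}.$$

Take $\varepsilon=2c_1\sigma^{r+2}/\sqrt n$ with $4Kc_1^2\le1/2$. For large $n$, both models lie in $\mathcal U$. The laws of the two samples have Kullback–Leibler divergence at most $n\chi^2\le1/2$, hence total variation distance at most $1/2$. Under one of the two models, any estimator therefore has error at least $\varepsilon/2$ with probability at least $1/4$. ∎

## F Proofs of Lemma 4 and Theorem 3(b)

**Generic position and bases.** Let $\rho=r(r+1)/2$. For almost every $W$:

- (G1) Every $r$ of the vectors $z_i$ are independent.
- (G2) Every $\rho$ of the matrices $z_iz_i^\top$ are independent.
- (G3) No nonzero vector in the column space $\operatorname{col}Z$ is orthogonal to $\mathcal C$.

Indeed, these properties depend only on $\ker W^\top$, which is uniformly distributed when $W$ is Gaussian. It therefore suffices to check them for independent Gaussian $z_i$. A polynomial in a given $q$-dimensional space is almost surely determined by its values at $q$ such points. This gives (G1) and (G2). A failure of (G3) means that $\theta^\top z-z^\top Az$ vanishes at all $z_i$ for some $\theta\ne0$ and some $A$. This is excluded in the same way, since $d\ge r+\rho$.

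Let $|J|=\rho$ and $i\notin J$. By (G2), a unique $c^{(i)}\in\mathcal C$ agrees with the standard basis vector $e_i$ outside $J$. These vectors form a basis of $\mathcal C$.

To define $\mathbf f_W$, use $J=\{1,\dots,\rho\}$ and normalize the first $r$ rows of $Z$ to be the identity. The coefficients of $\mathbf f_W$ are then rational in $W$ and regular wherever (G1) and (G2) hold. Since (3) is multilinear and alternating in $c^0,\dots,c^r$, the entries of $\mathbf f_W$ span all the polynomials (3). In the next proof we may thus choose $J$ freely.

**Lemma 4.** Differentiate the identity $\mathbf f_{W'}(W'^\top h)=0$ in $W'$. This gives
$$D\Psi(W)[\Delta]=-\mathbb E\big[D\mathbf f_W(y)\,\Delta^\top h\big].$$
Choose $u^l\in\mathbb R^d$ such that $W^\top u^l$ is the $l$th row of $\Delta$. Each $u^l$ is determined modulo $\operatorname{col}Z$. Put $u(h)=\sum_lh_lu^l$ and $s_i=2h_i-1$, and write $s_S=\prod_{i\in S}s_i$.

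The last column of (3) vanishes on the cube. So at a point of the cube, the derivative of (3) in the direction $u(h)$ is
$$G(h)=\det\Big[\sum_ic_i^as_i\,\big(z_i^\top,\ u_i(h)\big)\Big]_{a=0,\dots,r}.$$
Let $\mathcal G_\Delta$ be the span of these functions on the cube. Then $D\Psi(W)[\Delta]=0$ exactly when $P$ annihilates $\mathcal G_\Delta$. We claim that
$$\dim\mathcal G_\Delta\ge\frac1{r+1}\binom{d-\rho-1}{r}\qquad\text{for every }\Delta\ne0. \tag{9}$$

For an $(r+1)$-set $S$ disjoint from $J$, let $G_S$ be the function obtained from $(c^{(i)})_{i\in S}$. We will compare coefficients of squarefree monomials in $s$ of the highest possible degree. The reductions $s_i^2=1$ do not affect these coefficients.

*Case 1: some $u^l$ lies outside $\operatorname{col}Z+\mathbb Re_l$.* Then $[Z,u^l]$ has a nonzero maximal minor that avoids row $l$. Choose $J$ to avoid $l$ and the rows of this minor, and let $H$ be the complement of $J\cup\{l\}$.

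The function $G_S$ has degree at most $r+2$ in $s$. Setting the variables in $J$ to zero turns it into $s_S\det[z_i^\top,u_i]_{i\in S}$, where $u=\frac12\sum_{j}(1+s_j)u^j$. For $(r+1)$-sets $S,S'\subseteq H$, the coefficient of $s_{S'}s_l$ in $G_S$ is therefore
$$\tfrac12\det[Z,u^l]_S\cdot\mathbf 1\{S=S'\}.$$
So the functions $G_S$ with a nonzero minor are linearly independent.

The rows of $[Z,u^l]$ indexed by $H$ have rank $r+1$, and every $r$ of them are independent by (G1). Hence every $r$-subset of $H$ extends to a set $S\subseteq H$ with a nonzero minor. Each $S$ arises at most $r+1$ times, which proves (9).

In the remaining cases we may take $u^l=\lambda_le_l$ for all $l$, with $\lambda\ne0$. On the cube we then have $s_iu_i(h)=\lambda_i(1+s_i)/2$.

*Case 2: $\lambda\notin\operatorname{col}Z$.* Choose $J$ to avoid the rows of a nonzero maximal minor of $[Z,\lambda]$. Now $G_S$ has degree at most $r+1$. For $(r+1)$-sets $S,S'$ disjoint from $J$, its coefficient of $s_{S'}$ is $\frac12\det[Z,\lambda]_S\,\mathbf 1\{S=S'\}$. The same count proves (9).

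*Case 3: $\lambda\in\operatorname{col}Z$.* A column operation turns the last column into $(\frac12\lambda^\top c^a)_a$. Fix any $J$. By (G3), there is $l\notin J$ with $\lambda^\top c^{(l)}\ne0$. For an $r$-set $V$ disjoint from $J\cup\{l\}$, use the vectors
$$c^{(l)}\qquad\text{and}\qquad c^{(i)}-\frac{\lambda^\top c^{(i)}}{\lambda^\top c^{(l)}}\,c^{(l)}\quad(i\in V).$$
The resulting function has degree at most $r$. Expand it along the last column. For an $r$-set $V'$ disjoint from $J\cup\{l\}$, the coefficient of $s_{V'}$ is $\pm\frac12\lambda^\top c^{(l)}\det Z_V\,\mathbf 1\{V=V'\}$. By (G1), these $\binom{d-\rho-1}{r}$ functions are independent. This completes the proof of (9).

For $r\ge3$ and $d\ge10r^2$ we have $d-\rho-1\ge0.9d\geq 2r$, and so
$$\binom{d-\rho-1}{r}\ge\binom{d-\rho-1}{3}\ge\frac{d^3}{10}\ge r^2d^2>(r+1)dm .$$
Thus $\dim\mathcal G_\Delta>dm$ for all $\Delta\ne0$.

Consider the semialgebraic set of pairs $(\Delta,\mu)$ for which $\|\Delta\|_F=1$ and the signed measure $\mu\in\mathbb R^{2^d}$ annihilates $\mathcal G_\Delta$. Its dimension is at most $(dm-1)+(2^d-dm-1)<2^d$. Its projection to $\mu$ is therefore a cone of measure zero, which meets the probability simplex in a relatively null set. For every $P$ outside that set, $D\Psi(W)$ is injective. ∎

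**Theorem 3(b).** Take $W$ satisfying (G1)–(G3) and the conclusion of Proposition 1(c). Take $P$ of full support for which $D\Psi(W)$ is injective. Saturation, (B), (G1), (G2) and injectivity are open rank conditions. On a small compact neighborhood $\mathcal U$, conditions (A) and (B) thus hold with $k=3r\le d-2$ and common $\Lambda,\beta$. Likewise, the least singular value of $D\Psi$ at the true parameter is bounded below on $\mathcal U$.

Relabeling the units preserves the span of the polynomials (3), and hence all these properties. There are finitely many relabelings, so we may label the true model $(W',P')$ to make $e:=\|\hat W-W'\|_F$ equal to $\operatorname{err}(\hat W,W')$.

Let $\varepsilon$ be the largest error in a moment of order at most $r+2$. Write $D=D\Psi(W')$, with $\Psi$ computed under $(W',P')$. For small $e$ and $\varepsilon$, Taylor's theorem gives
$$\hat\Psi(\hat W)=D(\hat W-W')+O(e^2+\varepsilon),\qquad D\hat\Psi(\hat W)=D+O(e+\varepsilon).$$
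The implied constants are uniform on $\mathcal U$ and do not depend on $\sigma$. Substituting in (4) yields $\|\tilde W-W'\|_F=O(e^2+\varepsilon)$.

By (8), $\varepsilon=O(\sigma^{r+2}/\sqrt n)$ with probability at least $0.95$. By Theorem 2, $e^2\le K_\sigma/n$ with probability at least $0.95$, for a constant $K_\sigma$ that is uniform on $\mathcal U$. For large $n$ we have $K_\sigma/n\le\sigma^{r+2}/\sqrt n$, and the claim follows. ∎

## G Proof of Theorem 4

We first estimate the support of $y$ by the classical moment-matrix method [18]. Suppose it has $\nu\le2^d$ points. A Gaussian vector $\theta$ separates them almost surely. Fix such a $\theta$ and put $t=\theta^\top y$. By (8), every fixed moment of $y$ is estimated with error $O_P(n^{-1/2})$.

The matrix $(\mathbb Et^{a+b})_{0\le a,b\le2^d}$ has rank $\nu$. Counting the eigenvalues of its estimate above $n^{-1/4}$ therefore gives $\nu$ with probability tending to one.

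The atoms of $t$ are the roots of the monic polynomial $\pi$ of degree $\nu$ that solves the nonsingular linear system $\mathbb E[\pi(t)t^a]=0$, $0\le a<\nu$. These roots are simple. If $L_1,\dots,L_\nu$ are their Lagrange polynomials, the atoms of $y$ are $\mathbb E[yL_a(t)]/\mathbb E[L_a(t)]$. All these operations are smooth near the true moments. So the matrix $Y\in\mathbb R^{m\times\nu}$ of atoms has an estimate $\hat Y=Y+O_P(n^{-1/2})$.

Let $\hat W$ come from minimizing $\|\hat Y-W'^\top H\|_F$ over $W'$ and $H\in\{0,1\}^{d\times\nu}$. There are finitely many matrices $H$, and at least one admits an exact solution of $Y=W'^\top H$. With probability tending to one, the selected $H$ admits one too.

Given an exact solution, place the masses of the atoms on the columns of $H$. This defines a model with the same law of $x$, so $W'$ is a row permutation of $W$. The exact solutions for this $H$ are therefore finite in number, which forces $H$ to have rank $d$. Hence
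$$\hat W^\top=\hat YH^\dagger=W'^\top+O_P(n^{-1/2}).$$

Finally, let $W$ have rank $d$ and let $P$ be rigid. The support of $P$ spans $\mathbb R^d$, since otherwise a whole line of vectors $u$ would satisfy $u^\top h=0$ almost surely. Suppose that $(W',P')$ gives the same law of $x$. Dividing characteristic functions shows that it gives the same law of $y$.

It follows that $W'$ has rank $d$ and the same row space as $W$, so $W^\top=W'^\top X$ for an invertible $X$. Then $Xh$ has law $P'$ and is binary. By rigidity, every row of $X$ is a standard basis vector. So $X$ is a permutation matrix, and $W$ is identifiable. ∎
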